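# DIMENSION REDUCTION WITH SPARSE AND DENSE DIRECTIONS: THE SAMPLE SIZE FOR NORMAL PREDICTORS AND A GENERAL LINK

Claude

*Autonomous unpublished manuscript*

Sparse dimension reduction looks for directions that involve few variables, but the response may also depend on dense directions, which cannot be estimated when the sample size $n$ is much smaller than the dimension $p$. We find how many observations the sparse directions then require. The predictors are standard normal, the link is fixed but arbitrary, the sparse directions involve $s\le p^\gamma$ variables with $\gamma<1$, and the dense directions are nearly orthogonal to all $s$-sparse vectors. Up to constants depending on the link and the accuracy, the answer is
$$p^{1-1/m}(s\log p)^{1/m},$$
where $m\in\{1,2,\ldots,\infty\}$ is computed from inverse moments of the link. Every value of $m$ occurs. The lower bound applies to all estimators, and only for $m=1$ does it need a finite information condition. The upper bound combines iterated canonical correlation, variable filtering and an exhaustive search. We also determine the order of the best attainable correlation with a dense direction of finite depth, a notion introduced here.

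**1. Introduction.** When variables outnumber observations, dimension reduction is usually combined with variable selection. The combination is well understood if every relevant direction is sparse. Much less is known if a few strong variables act together with a composite of many weak ones.

We study the model
$$y=f(B^Tx,W^Tx,\epsilon),\tag{1}$$
where $x\in\mathbb R^p$ and $\epsilon$ is independent of $x$. The $r$ columns of $B$ are sparse effective dimension reduction directions, and the $h$ columns of $W$ are dense ones. We write $u=B^Tx$ and $z=W^Tx$. The aim is to estimate $\operatorname{span}(B)$.

Sliced inverse regression (SIR) [10] and its spline form CANCOR [5] estimate directions from $E(x\mid y)$. Sparse versions were given by Ni, Cook and Tsai [14] and by Zhou and He [19]. The latter paper lets each direction select its own variables, and its simulations treat sparse directions and a fully dense direction in separate studies. Model (1) puts the two kinds together.

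SIR itself is consistent only if $p/n\to0$ [12]. The optimal rates for its sparse versions [11, 16], and the related results in [2, 6], assume that the whole target subspace is sparse. For dense directions and general links, the work in [1, 3, 4, 9, 17] describes what efficient algorithms can recover from at least order $p$ observations. Below order $p$, the explained variance of a linear model can sometimes still be estimated [8, 18]. In particular, Kong and Valiant [8] obtained sample sizes of the form $p^{1-1/k}$, where $k$ reflects an unknown covariance matrix and the required accuracy. To our knowledge, the sample size for $B$ in (1) has not been determined for a general link.

One might expect that $z$ must either be estimated, at a cost of order $p$, or be treated as noise. We show that there are infinitely many intermediate cases. An estimate of a dense direction can reveal the sparse variables even though its correlation with the truth tends to zero.

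Section 2 defines the depth of a dense direction and the order of a link. Section 3 gives the estimator and matching bounds on the sample size, for standard normal predictors. Examples are in Section 4, concluding remarks in Section 5, and proofs in the Appendix.

Several tools are borrowed. Hermite inverse moments and nested subspaces are used in [3, 4, 17]. Statistics indexed by paths appear in [8], and statistics indexed by trees in [13]. Our lower bound uses replicas and the cavity method of spin glass theory [15]. The new ingredients are the grading by depth and Lemma 3, which shows that the posterior distribution obeys this grading.

## 2. Iterated canonical correlation.

2.1. *Setting.* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A frame is a matrix with orthonormal columns. Limits are taken as $p\to\infty$. We use the following conditions.

$A_1$: $x\sim N(0,I_p)$ and $(B,W)$ is a frame. The integers $r,h\ge1$, the real measurable function $f$ and the law of $\epsilon$ are fixed.

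$A_2$: $B$ has at most $s$ nonzero rows, where $r\le s\le p^\gamma$ for a fixed $\gamma<1$.

$A_3$: $|W^Tv|\le\eta$ for every unit vector $v$ with at most $s$ nonzero entries.

Let $\Theta_\eta$ be the set of $(B,W)$ satisfying $A_1$–$A_3$. Condition $A_3$ is what we mean by dense. The direction $(1,\ldots,1)/\sqrt p$ satisfies it with $\eta=\sqrt{s/p}$. Unless stated otherwise, the constants $c,C$ may depend on the fixed quantities but not on $n,p,s$.

Let $H_\alpha$ denote the orthonormal Hermite polynomial with multi-index $\alpha$ and degree $|\alpha|$. For a standard normal vector $x$ of any dimension, define the Wick product
$$\mathsf H(x;v_1,\ldots,v_k)=\frac{\partial^k}{\partial t_1\cdots\partial t_k}\exp\Big\{\sum_lt_lv_l^Tx-\tfrac12\Big|\sum_lt_lv_l\Big|^2\Big\}\Big|_{t=0}.$$
It is linear in each $v_l$ and equals 1 for $k=0$. Each $H_\alpha$ is a multiple of a Wick product of coordinate vectors.

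2.2. *Depth and order.* Suppose for the moment that $u$ is observed. CANCOR with response $(y,u)$ targets the span $V_1\subseteq\mathbb R^h$ of $E(z\mid y,u)$. We iterate this step, adding the directions already found to the response side.

For $j\ge1$, let $V_j$ be the span of all vectors $\bar v\in\mathbb R^h$ of the form
$$v^T\bar v=E[\chi(y,u)\,\mathsf H(z;v,v_1,\ldots,v_k)]\quad\text{for all }v\in\mathbb R^h.\tag{2}$$
Here $\chi$ is bounded, $k\ge0$, $v_l\in V_{j_l}$ and $j_1+\cdots+j_k\le j-1$. These spaces increase with $j$. Rotate the coordinates of $z$ so that every $V_j$ is spanned by coordinate vectors $e_a$.

The *depth* of the column $w_a$ of $W$ is
$$d_a=\min\{j:e_a\in V_j\}\in\{1,2,\ldots,\infty\}.$$
The depth of $H_\alpha(z)$ is $d(\alpha)=\sum_a\alpha_ad_a$, with $0\cdot\infty=0$.

For $m\ge1$, let $U_m$ be the smallest subspace of $\mathbb R^r$ such that all the functions
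$$u\mapsto E[\phi(y)H_\alpha(z)\mid u],\qquad \phi\text{ bounded},\quad d(\alpha)\le m-1,\tag{3}$$
depend only on the projection of $u$ onto $U_m$. It is the span of the ranges of the symmetric tensors in the Hermite expansions of these functions. Put $U_0=\{0\}$. The *order* of the link is
$$m^*=\min\{m:U_m=\mathbb R^r\}\in\{1,2,\ldots,\infty\}.$$

2.3. *What depth measures.* Each unit of depth costs a factor $\sqrt{n/p}$ in correlation.

THEOREM 1. *Assume $A_1$, with $B$ and the link known. Let $d=d_a<\infty$ and $p^{1-1/d}\le n\le p/12$. Then, for large $p$,*
$$c\,(n/p)^{d/2}\le\sup_{\hat w}\inf_WE(\hat w^Tw_a)\le C\,(n/p)^{d/2},$$
*where the supremum is over all estimators with $|\hat w|\le1$.*

This suggests the sample size for $B$. If estimated directions are substituted into $H_\alpha(z)$, the signal in (3) shrinks by $(n/p)^{d(\alpha)/2}$. A search over sparse directions has noise level $(s\log p/n)^{1/2}$. For $d(\alpha)=m-1$, the two balance at
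$$n_m=p^{1-1/m}(s\log p)^{1/m}.$$
We put $n_\infty=p$.

**3. Variable filtering and the sample size.** Let $\phi_1,\phi_2,\ldots$ enumerate the indicators of the intervals $(-\infty,a]$ with $a$ rational. Fix integers $m,J$ and a level $L\ge1$. Take $m$ disjoint blocks of data, each of size $n_0=\min(\lfloor n/m\rfloor,p)$.

A *labelled tree* is a rooted tree with at most $m$ vertices. Each vertex is assigned its own block and a label $(i,\nu)$ with $i\le J$ and $|\nu|\le J$. For a candidate frame $B'$, the feature at that vertex is
$$\chi=\phi_i(y)\,[H_\nu(B'^Tx)]_L,$$
where $[\cdot]_L$ clips to $[-L,L]$. Each tree is processed from its leaves to its root.

1. Suppose a vertex has received $v_1,\ldots,v_k\in\mathbb R^p$ from its children, with $k=0$ at a leaf. Let Ave be the average over its block, where a term is replaced by 0 if $|v_l^Tx|>|v_l|\log p$ for some $l$.
2. At a vertex other than the root, define $\hat v$ by $v^T\hat v=\operatorname{Ave}\{\chi\,\mathsf H(x;v,v_1,\ldots,v_k)\}$ for all $v$. Set the $2s$ entries of $\hat v$ that are largest in absolute value to 0, and send the result to the parent.
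3. At the root, compute $\hat T=\operatorname{Ave}\{\chi\,\mathsf H(x;v_1,\ldots,v_k)\}$.
4. Let $\hat\Psi(B')$ be the sum of $\hat T^2$ over all labelled trees. Take $\hat B$ to maximize $\hat\Psi$ over a net, of fixed mesh, of the $p\times r$ frames with at most $s$ nonzero rows.

Step 2 ranks coefficients as the filtering of [19] does, but it discards the large ones. Its purpose is to pass on only the dense part of a direction. The link enters the procedure only through the choice of $m,J,L$ and the mesh.

THEOREM 2. *Assume $A_1$–$A_3$, and fix $m<\infty$ and $\kappa>0$. There are $J$, $L$, a mesh, $\eta>0$ and $C$ with the following property. If $p$ is large and $n\ge Cn_m$, then for every $(B,W)\in\Theta_\eta$, with probability at least $1-1/p$,*
$$|\hat B^TBb|\ge1-\kappa\quad\text{for all unit }b\in U_m.$$

In the next theorem, $U_{m-1}$ means $\bigcup_jU_j$ when $m=\infty$.

THEOREM 3. *Assume $A_1$–$A_3$. Fix $1\le m\le\infty$, $\kappa>0$, $\eta>0$ and a unit vector $b\perp U_{m-1}$. If $m=1$, assume also that the mutual information $I(u;y,z)$ is finite. There is $c>0$ such that, for large $p$ and $n\le cn_m$, every estimator $\hat B$ taking values in the $p\times r$ frames satisfies*
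$$\inf_{(B,W)\in\Theta_\eta}E|\hat B^TBb|^2\le\kappa.$$
*The estimator may use the link.*

Thus, when $n_m\ll n\ll n_{m+1}$, the directions in $BU_m$ can be captured, and those in $BU_m^\perp$ cannot be captured even weakly. Some condition is needed for $m=1$, since the noiseless link $y=u$ can be solved from order $s$ observations.

COROLLARY 1. *Assume $A_1$–$A_3$, and suppose that no proper subspace of $\operatorname{span}(B,W)$ determines the law of $y$ given $x$. If $m^*=1$, assume $I(u;y,z)<\infty$. Fix $\kappa\in(0,1/2)$ and a sufficiently small $\eta>0$. Consider the least $n$ at which some estimator has $\sigma_{\min}(\hat B^TB)\ge1-\kappa$ with probability at least $2/3$ throughout $\Theta_\eta$. For large $p$, it lies between $cn_{m^*}$ and $Cn_{m^*}$.*

**4. Examples.** In this section $r=1$.

4.1. *Orders one and two.* The order is 1 exactly when $y$ is not independent of $u$. An example is $y=u/\{0.5+(z+1.5)^2\}+0.2\epsilon$ with normal $\epsilon$, the link of Study 2 in [19] with its second index made dense. The sample size is of order $s\log p$.

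For $y=\operatorname{sign}(uz)$, the response is independent of $u$. However, $E(z\mid y,u)\ne0$, and $E(yz\mid u)$ depends on $u$. Hence $m^*=2$, and the sample size is of order $\sqrt{ps\log p}$.

4.2. *Every order occurs.* Let $g_k$ be the $k$th derivative of a smooth nonnegative bump function, divided by the normal density and scaled so that $|g_k|\le1$. Integration by parts shows that its first nonzero Hermite coefficient has degree $k$. Let $h=1$ and $y\in\{-1,1\}$, with
$$E(y\mid u,z)=\tfrac12\tanh(z)+\tfrac12\tanh(u)\,g_k(z).\tag{4}$$
The first term gives $z$ depth 1, so $m^*=k+1$.

If $k\ge2$ and the first term of (4) is deleted, every $V_j$ is zero and $m^*=\infty$. So a term that does not involve the sparse variables at all lowers their sample size from order $p$ to order $p^{k/(k+1)}(s\log p)^{1/(k+1)}$.

4.3. *Depth and degree multiply.* Let $h=2$, $y\in\{-1,1\}$ and
$$3E(y\mid u,z)=\tanh z_1+\tanh z_1\tanh z_2+\tanh(u)\,g_2(z_2).$$
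Here $d_1=1$ and $d_2=2$. The index $u$ first appears in (3) through $H_2(z_2)$, which has depth 4. Therefore $m^*=5$.

**5. Conclusion.** Under the conditions of Corollary 1, the order of the link determines the sample size for the sparse directions in (1). Whenever it is finite, they can be recovered from $o(p)$ observations. Orders above 1 come from cancellations in the link, of the kind that make SIR miss symmetric directions.

The results are limited to standard normal predictors, and their constants depend on the link. The search in Step 4 takes polynomial time only for bounded $s$. We have not settled the sample size for an unknown covariance matrix, or for efficient algorithms with growing $s$.

## APPENDIX

We use two standard facts on Gaussian polynomials [7]. First, all $L^a$ norms with $2\le a<\infty$ are equivalent on polynomials of bounded degree, with constants free of the dimension. Second, for any orthogonal projection $\Pi$,
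$$E\,\mathsf H(x;v_1,\ldots,v_k)^2\le k!\prod_l|v_l|^2,\qquad E[\mathsf H(x;v_1,\ldots,v_k)\mid\Pi x]=\mathsf H(x;\Pi v_1,\ldots,\Pi v_k).\tag{5}$$

*The posterior of the dense directions.* Let $p/3\le q\le p$ and $1\le n\le p/12$, with $p$ large. Put $\theta=n/p$ and $\rho=\theta+p^{-1/2}$.

Let $W$ be a uniformly distributed $q\times h$ frame. Independently draw $X_i\sim N(0,I_q)$ and $u_i\sim N(0,I_r)$. Set $z_i=W^TX_i$, $y_i=f(u_i,z_i,\epsilon_i)$ and $\omega_i=(y_i,u_i)$. Write $D_j=(\omega_i,X_i)_{i\le j}$.

Let $\zeta_\alpha(\omega)=E[H_\alpha(z)\mid\omega]$, so that $E\zeta_\alpha^2\le1$. Suppose $\zeta_{\alpha+e_a}$ is not zero and $d(\alpha)<\infty$. Then (2) gives a vector in $V_{1+d(\alpha)}$ with nonzero $a$th coordinate, so $d_a\le1+d(\alpha)$. Since $z_aH_\alpha=\sqrt{\alpha_a+1}\,H_{\alpha+e_a}+\sqrt{\alpha_a}\,H_{\alpha-e_a}$, and $\alpha_a\ge1$ forces $d(\alpha)\ge d_a$, we get
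$$E[z_aH_\alpha(z)\mid\omega]=0\quad\text{unless }d(\alpha)\ge d_a-1.\tag{6}$$

We may assume that, given $\omega$, the law of $z$ has a density $\ell(\omega,z)=\sum_\alpha\zeta_\alpha(\omega)H_\alpha(z)$ with respect to $N(0,I_h)$, whose coefficients decay geometrically in $L^2$. To see this, replace $z$ inside $f$ by $\tau z+(1-\tau^2)^{1/2}g$, with $g$ independent standard normal. This multiplies $\zeta_\alpha$ by $\tau^{|\alpha|}$ and preserves the law of $\omega$, property (6) and identity (11) below. Our bounds use nothing else about the link, so they are uniform in $\tau$. As $\tau\to1$, the joint law of $(W,D_n)$ converges weakly. Relative entropy and the $L^2$ norm of the conditional mean of a bounded continuous function of $W$ are both weakly lower semicontinuous, so the bounds pass to the limit.

Fix $j\le n$. Let $\langle\cdot\rangle$ denote expectation given $D_j$. Let $W'$ be a copy of $W$ that is conditionally independent given $D_j$, and put $R=W^TW'$. Let $P$ project onto $\operatorname{span}(X_1,\ldots,X_j)$. The likelihood depends on $W$ only through $PW$. Hence the posterior is invariant under all orthogonal maps that fix the range of $P$ pointwise.

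LEMMA 1. *For fixed positive integers $J$ and $D$, $\sum_{i\ge J}i^DE\|R\|^i\le C\rho^J$.*

PROOF. The sum is at most $CE[\|R\|^J(1-\|R\|)^{-D-1}]$. We bound the moments of the two factors and apply the Cauchy–Schwarz inequality.

First, $\|R\|\le\|PW\|\|PW'\|+\|W^TP^\perp W'\|$. Each of $W$ and $W'$ is, marginally, uniform and independent of the $X_i$. The beta distribution of $|Pw_a|^2$ gives $E\|PW\|^{2k}\le C\theta^k$. Posterior invariance gives $E\|W^TP^\perp W'\|^k\le Cp^{-k/2}$. Therefore $E\|R\|^k\le C\rho^k$ for each fixed $k$.

Next, let $P'$ project onto the orthogonal complement of a space of dimension $j+h$ containing the ranges of $P$ and $W'$. Then
$$2(1-\|R\|)=\min_{|v|=|v'|=1}|Wv-W'v'|^2\ge\sigma_{\min}(P'W)^2.$$
By posterior invariance, the right side has the law of $\sigma_{\min}(P''W)^2$, where $P''$ is a projection of the same rank determined by the $X_i$ alone. Write $W=G(G^TG)^{-1/2}$ with $G$ standard normal. Then
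$$\sigma_{\min}(P''W)^{-2}\le\operatorname{tr}(G^TG)\operatorname{tr}\{(G^TP''G)^{-1}\}.$$
The first factor is $\chi^2_{qh}$. The second is a sum of $h$ inverse chi-squared variables, each with at least $q/2$ degrees of freedom. So every fixed moment of $(1-\|R\|)^{-1}$ is bounded. $\square$

Now add $k$ new observations $(\omega'_l,X'_l)$. Let $P_0$ be the law under which $D_j$, the $\omega'_l$ and the $X'_l$ are independent, with their original marginals. The true law has density
$$\Lambda=\Big\langle\prod_{l\le k}\ell(\omega'_l,W^TX'_l)\Big\rangle$$
with respect to $P_0$.

For $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_k)$, put $Q_{\boldsymbol\alpha}=\langle\prod_lH_{\alpha_l}(W^TX'_l)\rangle$. Consider a series $S=\sum c_{\boldsymbol\alpha}Q_{\boldsymbol\alpha}$ whose coefficients depend only on the $\omega'_l$. Let $S_i$ be its part of total degree $i$, and $c^{(i)}$ the corresponding coefficient vector. The $S_i$ are orthogonal. The cross-covariance of degree $i$ Hermite polynomials in $W^TX'_l$ and in $W'^TX'_l$ is a restriction of $R^{\otimes i}$. Integrating over the $X'_l$ therefore gives
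$$E_{X'}S_i^2\le|c^{(i)}|^2\langle\|R\|^i\rangle.\tag{7}$$
If $Ec_{\boldsymbol\alpha}^2$ grows at most polynomially in the degree, Lemma 1 yields
$$E_0\Big(\sum_{i\ge J}S_i\Big)^2\le C\rho^J.\tag{8}$$

LEMMA 2. *For fixed $k$ and $J$, $P_0(\Lambda<3/4)\le C\rho^J$. The same bound holds under the true law.*

PROOF. Expand $\Lambda=1+\sum_{i\ge1}S_i$, with $c_{\boldsymbol\alpha}=\prod_l\zeta_{\alpha_l}(\omega'_l)$. For $1\le i<J$, all fixed moments of $|c^{(i)}|$ are bounded by Jensen's inequality. Equivalence of norms and (7) give $E_0S_i^{2J}\le CE\|R\|^J\le C\rho^J$. Markov's inequality and (8) prove the first claim. The second follows because the density $\Lambda$ is below 1 on this event. $\square$

LEMMA 3. *Fix integers $M,k\ge0$. If $d_{a_1}+\cdots+d_{a_k}\ge M$, then for every $j\le n$,*
$$E\big|\langle w_{a_1}\otimes\cdots\otimes w_{a_k}\rangle\big|^2\le C(\theta^M+1/p).\tag{9}$$
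*Consequently, for each fixed $\boldsymbol\alpha$ with $\sum_ld(\alpha_l)\ge M$,*
$$E_0Q_{\boldsymbol\alpha}^2\le C(\theta^M+1/p).\tag{10}$$

PROOF. The variable $Q_{\boldsymbol\alpha}$ is the image of a tensor of the form in (9) under the Wick map into $L^2$, whose norm depends only on the degree. So (9) implies (10).

We prove (9) by induction on $M$, for all $k$ at once. The case $M=0$ is trivial. Let $M\ge1$, so that $k\ge1$. The left side of (9) equals
$$E\prod_{l\le k}\big(w_{a_l}^TPw'_{a_l}+w_{a_l}^TP^\perp w'_{a_l}\big).$$
Expand the product. A term with exactly one factor $P^\perp$ has mean zero, by the reflection $W'\mapsto(P-P^\perp)W'$. A term with two or more such factors has mean at most $E\|W^TP^\perp W'\|^2\le C/p$.

The remaining term is $E|\langle\bigotimes_lPw_{a_l}\rangle|^2$. Let $X$ be the matrix with rows $X_1^T,\ldots,X_j^T$. Then $Pw_a=X^T(XX^T)^{-1}(z_{ia})_{i\le j}$. Since $j\le q/4$, we have $\sigma_{\min}(X)\ge\sqrt q/4$ except with probability $e^{-cq}$. The term is thus at most
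$$e^{-cq}+\frac C{p^k}\sum_{i_1,\ldots,i_k\le j}E\Big(E\Big[\prod_lz_{i_la_l}\Bigm|D_j\Big]\Big)^2.$$
Tuples with a repeated index contribute at most $Cn^{k-1}/p^k\le C/p$.

For a tuple of distinct indices, regard its $k$ observations as new, and let $\langle\cdot\rangle$ now condition on the other $j-k$. By Bayes' formula, the inner conditional mean is $S/\Lambda$, where
$$S=\Big\langle\prod_l(w_{a_l}^TX'_l)\,\ell(\omega'_l,W^TX'_l)\Big\rangle.$$
As a conditional mean of a product of normal variables, $S/\Lambda$ has a bounded fourth moment. Split according to whether $\Lambda\ge3/4$, and use Lemma 2 with exponent $2J$. This gives
$$E(S/\Lambda)^2\le2E_0S^2+C\rho^J.$$

The coefficients of $S$ are $c_{\boldsymbol\alpha}=\prod_lE[z_{a_l}H_{\alpha_l}(z)\mid\omega=\omega'_l]$, and $Ec_{\boldsymbol\alpha}^2\le\prod_l(2|\alpha_l|+1)$. By (6), they vanish unless $\sum_ld(\alpha_l)\ge M-k$. Take $J=\max(M,2)$. Apply the induction hypothesis, in the form (10), to the finitely many terms of degree below $J$, and apply (8) to the rest. We obtain
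$$E(S/\Lambda)^2\le C(\theta^{(M-k)_+}+1/p).$$
There are at most $n^k$ tuples, so their total contribution is at most $C\theta^k(\theta^{(M-k)_+}+1/p)$. This proves (9). $\square$

LEMMA 4. *Let $2\le m<\infty$, let $b\perp U_{m-1}$ be a unit vector, and put $\omega^\circ=(y,u-bb^Tu)$. Then*
$$I_n:=I\big((b^Tu_i)_{i\le n};(\omega_i^\circ,X_i)_{i\le n}\big)\le Cn(\theta^{m-1}+1/p).$$

PROOF. Taking $\alpha=0$ in (3) shows that $b^Tu$ is independent of $\omega^\circ$. Let $\zeta_\alpha^\circ=E(\zeta_\alpha\mid\omega^\circ)$. For bounded $\psi(u)$, let $\bar\psi$ be its average over $b^Tu$. If $d(\alpha)\le m-2$ and $\phi$ is bounded, then
$$E[\phi(y)\psi\zeta_\alpha]=E[\phi(y)\bar\psi\zeta_\alpha]=E[\phi(y)\bar\psi\zeta_\alpha^\circ]=E[\phi(y)\psi\zeta_\alpha^\circ].$$
The first equality uses the definition of $U_{m-1}$, and the last uses independence. Hence
$$\zeta_\alpha=\zeta_\alpha^\circ\quad\text{whenever }d(\alpha)\le m-2.\tag{11}$$

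The $b^Tu_i$ are independent, so the chain rule and exchangeability give
$$I_n\le nI(b^Tu_n;\omega_n^\circ,X_n,D_{n-1})=nE_0[\Lambda\log(\Lambda/\Lambda^\circ)].$$
Here $\Lambda$ is the density for one new observation given $D_{n-1}$, and $\Lambda^\circ$ is its average over $b^Tu_n$.

The coefficients of $\Lambda-\Lambda^\circ$ are $\zeta_\alpha-\zeta_\alpha^\circ$. By (8), (10) and (11),
$$\Gamma:=E_0(\Lambda-\Lambda^\circ)^2\le C(\theta^{m-1}+1/p).$$
Since $\log t\le t-1$, the event $\{\Lambda^\circ\ge1/2\}$ contributes at most $2\Gamma$ to $E_0[\Lambda\log(\Lambda/\Lambda^\circ)]$. On its complement, use $\Lambda\log\Lambda\le\Lambda^2$ and $-\Lambda^\circ\log\Lambda^\circ\le1$. The contribution is at most $\Gamma+2P_0(\Lambda^\circ<1/2)$. Finally,
$$P_0(\Lambda^\circ<1/2)\le P_0(\Lambda<3/4)+16\Gamma,$$
and Lemma 2 with $J=m$ completes the proof. $\square$

PROOF OF THEOREM 1. Work in the orthogonal complement of $B$, so that $q=p-r$. Under the uniform prior, $E(\hat w^Tw_a)\le(E|\langle w_a\rangle|^2)^{1/2}$. Lemma 3 gives the upper bound, because $\theta^d\ge1/p$.

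For the lower bound, unfold (2). It expresses $e_a$ as a finite linear combination of vectors generated by rooted trees with at most $d$ vertices and bounded features. Split the data into $d$ blocks. Compute each such vector as in Step 2, using these features and a separate block for each vertex, with no truncation or filtering.

By (5), multilinearity and independence, the output $\hat v$ of a tree has mean $W\bar v$, where $\bar v$ is its population value. For a vertex with inputs $v_l$, (5) also gives
$$E|\hat v|^2\le\frac{Cp}n\prod_lE|v_l|^2,\qquad E|W^T\hat v|^2\le C\prod_lE|W^Tv_l|^2+\frac Cn\prod_lE|v_l|^2.$$
Since $\theta^{1-d}/n\le1$, induction shows that the linear combination $\hat v_*$ satisfies
$$E\hat v_*=w_a,\qquad E|\hat v_*|^2\le C\theta^{-d},\qquad E(w_a^T\hat v_*)^2\le C.$$
Take $\hat w=\theta^{d/2}\hat v_*/K$ if this vector has norm at most 1, and $\hat w=0$ otherwise. The Cauchy–Schwarz and Markov inequalities give $E(\hat w^Tw_a)\ge\theta^{d/2}(1-C/K)/K$. Choose $K=2C$. $\square$

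PROOF OF THEOREM 2. For a candidate $B'$, put $A=B^TB'$ and $u_A=A^Tu+(I-A^TA)^{1/2}g$, with $g$ independent standard normal. Define the *ideal* version of a labelled tree by replacing $x$ with $z$, Ave with expectation, and $\chi$ with $\chi^\circ=\phi_i(y)H_\nu(u_A)$, and by omitting the filtering. Denote its vectors by $\bar v\in\mathbb R^h$ and its root value by $T(A)$. Put $\Psi(A)=\sum T(A)^2$.

(i) *The ideal criterion.* At $A=I$, and over all $J$, the vectors $\bar v$ from branches with at most $j$ vertices span $V_j$. This follows by induction from (2), because only the zero function in $L^2(y,u)$ is orthogonal to all the products $\phi_i(y)H_\nu(u)$. Thus $U_m$ is spanned by the ranges of the Hermite tensors of the functions
$$u\mapsto E[\phi_i(y)\mathsf H(z;\bar v_1,\ldots,\bar v_k)\mid u],\tag{12}$$
where the branches have at most $m-1$ vertices in total. Finitely many of these tensors suffice. Choose $J$ at least as large as their degrees and all the labels involved.

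Let $M_A\psi(u)=E[\psi(u_A)\mid u]$, acting on polynomials of degree at most $J$. On Hermite tensors of degree $k$ it is $A^{\otimes k}$. Fix a tree with $j$ vertices and its functions $\phi_i$. The root value at $A=I$ is multilinear in the $j$ polynomials of $u$, so it is represented by a polynomial kernel $K(u_1,\ldots,u_j)$. Summing over the labels $\nu$ gives
$$\Psi(A)=\sum_K\|(M_A^*)^{\otimes j}K\|_2^2\le\sum_K\|K\|_2^2=\Psi(I).$$

Suppose equality holds. Diagonalizing $AA^T$ shows that each $K$ depends on its arguments only through their projections onto $F=\{b:|A^Tb|=|b|\}$. Integrating $K$ against the polynomials at the nonroot vertices gives the expansion of (12) up to degree $J$. Hence $F\supseteq U_m$.

By compactness, there is $\Delta>0$ such that $\Psi(A)\le\Psi(I)-3\Delta$ whenever $|A^Tb|\le1-\kappa$ for some unit $b\in U_m$. For a small enough mesh, some net point has $\Psi(A)\ge\Psi(I)-\Delta$. It remains to show that $|\hat\Psi-\Psi|<\Delta$ on the net.

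(ii) *Sampling error at one vertex.* From here on, $C$ depends only on $m,r,h,J$. Let $|v|_{(2s)}$ be the norm of the $2s$ largest entries of $v$. The net may be chosen with $\exp\{O(s\log p)\}$ points. The same is true of $1/2$-nets of the $2s$-sparse unit vectors and of the unit vectors in $\operatorname{span}(W)$.

Take $t=C_1s\log p$, with $C_1$ so large that events of probability $Ce^{-t}$, indexed by these nets and by the vertices of all trees, have total probability at most $1/p$. For $m\ge2$, condition $A_2$ ensures that $t(\log p)^{2m}\le n_0$ for large $p$. Put
$$\delta=\eta+\max_{|\nu|\le J}\|H_\nu-[H_\nu]_L\|_2+L^m(tp^{m-1}/n_0^m)^{1/2},$$
and suppose $\delta\le1/4$.

Condition on the inputs of a vertex, and let $N=\prod_l|v_l|$. We have
$$\mathsf H(x;v,v_1,\ldots,v_k)=(v^Tx)\,\mathsf H(x;v_1,\ldots,v_k)-\sum_l(v^Tv_l)\,\mathsf H(x;(v_i)_{i\ne l}).\tag{13}$$
For a unit $v$, each truncated summand in Step 2 has $L^4$ norm at most $CLN$ and is bounded by $CLN(\log p)^k(1+|v^Tx|)$. It therefore satisfies Bernstein's moment condition with variance $CL^2N^2$ and scale $CLN(\log p)^k$. Truncation changes its mean by at most $CLNe^{-(\log p)^2/4}$.

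Let $\mu$ be the untruncated conditional mean of $\hat v$. Outside the exceptional events,
$$|W^T(\hat v-\mu)|+|\hat v-\mu|_{(2s)}\le CLN\sqrt{t/n_0}.\tag{14}$$
The same bound holds for the deviation of $\hat T$ at a root. When $m=1$, only roots occur, and Hoeffding's inequality gives it.

Bernstein's inequality also gives $\operatorname{Ave}\{\chi^2\mathsf H(x;v_1,\ldots,v_k)^2\}\le CL^2N^2$, and the analogous bounds with one input omitted. The data matrix of the block has norm at most $3\sqrt p$, except with probability $e^{-p/2}$. Thus (13) gives $|\hat v|\le CLN\sqrt{p/n_0}$.

Filtering does not increase the norm. By induction, a branch with $j$ vertices sends a vector of norm at most $(CL)^j(p/n_0)^{j/2}$. The right side of (14) is consequently at most $C\delta$ at every vertex.

(iii) *Propagation.* We show by induction that each filtered vector $\tilde v$ satisfies
$$|W^T\tilde v-\bar v|+|\tilde v|_{(2s)}\le C\delta.\tag{15}$$

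Let $Z$ be the union of the row supports of $B$ and $B'$. Let $\Pi$ project onto $\mathcal L=\operatorname{span}(W)+\mathbb R^Z$. By $A_3$, $|W^Tv|\le\sqrt2\eta|v|$ for $2s$-sparse $v$. So every $v\in\mathcal L$ can be written as $Wa+v'$, with $v'\in\mathbb R^Z$ and $|a|^2+|v'|^2\le2|v|^2$. It follows that inputs satisfying (15) have $|\Pi v_l-W\bar v_l|\le C\delta$.

Next, with $A'=W^TB'$, we can write
$$B'^Tx=A^Tu+A'^Tz+(I-A^TA-A'^TA')^{1/2}g.$$
We have $\|A'\|\le\eta$, and $\|M_1^{1/2}-M_2^{1/2}\|\le\|M_1-M_2\|^{1/2}$ for positive semidefinite matrices. Hence $\|\chi-\chi^\circ\|_2\le C\delta$.

The feature $\chi$ is a function of $(\Pi x,\epsilon)$, and $\|\chi\|_2\le1$. Therefore (5) gives
$$\mu\in\mathcal L,\qquad|\mu|\le C,\qquad|W^T\mu-\bar v|\le C\delta.$$

Write $\mu=Wa+v'$ as above. By (14) and $A_3$, $\hat v=v'+o$ with $|o|_{(2s)}\le C\delta$. Since $v'$ has at most $2s$ nonzero entries, the $(2s+l)$th largest entry of $\hat v$ is at most the $l$th largest entry of $o$, in absolute value. Thus $|\tilde v|_{(2s)}\le C\delta$. The removed part is $2s$-sparse with norm at most $C$, so removing it changes $W^T\hat v$ by at most $C\eta$. This proves (15).

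The same calculation at the root gives $|\hat T-T(A)|\le C\delta$, and so $|\hat\Psi-\Psi|\le C\delta$. To make this less than $\Delta$, choose $L$ large, then $\eta$ small, and then $n/n_m$ large. $\square$

PROOF OF THEOREM 3. Let $B$ map $b^\perp$ isometrically onto the first $r-1$ coordinates, and put $s'=s-r+1\ge s/r$. Among the rest of the first $\lfloor p/3\rfloor$ coordinates, form $s'$ disjoint groups of a common size $g\ge p^{1-\gamma}/4$. Choose one coordinate uniformly and independently from each group. Let $\beta=Bb$ equal $1/\sqrt{s'}$ on the chosen coordinates and 0 elsewhere.

Fix a unit vector $v$ and $\xi>0$. At most $4s'/\xi^2$ entries of $v$ exceed $\xi/(2\sqrt{s'})$ in absolute value. If $|v^T\beta|\ge\xi$, the Cauchy–Schwarz inequality shows that at least $\xi^2s'/4$ of these entries were chosen. By Chernoff's bound, this has probability at most $\{16e/(\xi^4g)\}^{\xi^2s'/4}$. Applying this to the columns of any fixed frame $B'$ gives
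$$P(|B'^T\beta|^2\ge\kappa/2)\le e^{-c_1s\log p}.$$

Give $W$ a prior supported on the other coordinates, and let $P_\beta$ be the resulting law of the data. Suppose some law $P_*$, free of $\beta$, has $\mathrm{KL}(P_\beta\|P_*)\le\mathcal I$ for all $\beta$. Fano's inequality then gives
$$P(|\hat B^T\beta|^2\ge\kappa/2)\le\frac{\mathcal I+\log2}{c_1s\log p}.\tag{16}$$
Under the priors below, the entries of $W$ are $O(\sqrt{\log p/p})$ with probability tending to 1. So $A_3$ holds with probability tending to 1, and it suffices to make (16) at most $\kappa/4$.

(i) *Finite $m$.* Let $W$ be uniform on the last $q=p-\lfloor p/3\rfloor$ coordinates. Under $P_*$, let $(\omega_i^\circ,X_i)_{i\le n}$ keep its law, and let all other predictors be independent standard normal. Then $\mathrm{KL}(P_\beta\|P_*)=I_n$.

For $m\ge2$ and $n\le cn_m$, Lemma 4 gives $I_n\le Cc^ms\log p+C$. For $m=1$, revealing $W$ gives $I_n\le nI(u;y,z)$. In either case, a small $c$ makes (16) at most $\kappa/4$ for large $p$.

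(ii) *Infinite $m$.* Split $z=(z',z'')$ into its coordinates of finite and of infinite depth. By (3) and completeness of the Hermite polynomials, $b^Tu$ is independent of $(\omega^\circ,z')$. By (6), $E(z''\mid\omega,z')=0$.

Take the columns $W_1$ for $z'$ to be fixed normalized indicators of disjoint sets of size $\lfloor p/(3h)\rfloor$ in the second third of the coordinates. Let the columns $W_2$ for $z''$ be uniform on the last $q\ge p/3$ coordinates. Let $P_*$ be obtained from $P_\beta$ by making these last coordinates independent of everything else. By the independence just noted, $P_*$ does not depend on $\beta$.

If $z''$ is empty, then $P_\beta=P_*$. Otherwise, let $k=\dim z''$, and let $R=W_2^TW_2'$ for an independent copy $W_2'$. Smooth $z''$ as before, and expand its density given $(\omega,z')$ in Hermite polynomials. The terms of degree 1 vanish, and each other coefficient has second moment at most 1. The calculation behind (7) gives
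$$1+\chi^2(P_\beta\|P_*)\le E\Big\{1+\sum_{i\ge2}\binom{i+k-1}i\|R\|^i\Big\}^n\le E\det(I-R^TR)^{-Cn}.$$
The last step uses $\sum_{i\ge2}\binom{i+k-1}ix^i\le k^22^kx^2(1-x^2)^{-k}$ for $0\le x<1$.

The matrix $R$ is a $k\times k$ corner of a uniform orthogonal matrix. Its density on $\{\|R\|<1\}$ is proportional to $\det(I-R^TR)^{(q-2k-1)/2}$. The determinant is at most $e^{-\operatorname{tr}R^TR}$, and it is at least $e^{-2\operatorname{tr}R^TR}$ near zero. So the integral of its $a$th power is of order $a^{-k^2/2}$ as $a\to\infty$. The last expectation is therefore bounded for $n\le cp$ with $c$ small. Thus $\mathcal I\le C$, and (16) tends to zero. $\square$

PROOF OF COROLLARY 1. There is a unit vector $b\perp U_{m^*-1}$. A successful estimator has $E|\hat B^TBb|^2\ge1/6$ throughout $\Theta_\eta$, so Theorem 3 gives the lower bound. For finite $m^*$, Theorem 2 gives the upper bound.

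Let $m^*=\infty$. Apply the proof of Theorem 2 with $m=1$, treating all $r+h$ indices as $u$ and searching over all $p\times(r+h)$ frames. There is then no dense part, and $U_1=\mathbb R^{r+h}$ by the minimality assumption. The net has $e^{O(p)}$ points. So Hoeffding's inequality, applied to a single block of $n\ge Cp$ observations, yields a frame $\hat C$ with $\sigma_{\min}\{\hat C^T(B,W)\}\ge1-\kappa'$, for any fixed $\kappa'>0$.

Choose $\hat B$, with at most $s$ nonzero rows, to maximize $\sigma_{\min}(\hat C^T\hat B)$. Since $B$ is a candidate, every unit vector in $\operatorname{span}(\hat B)$ lies within $C\sqrt{\kappa'}$ of $\operatorname{span}(B,W)$. By $A_3$, its component along $W$ is at most $\eta$. Taking $\kappa'$ and $\eta$ small proves the claim. $\square$
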